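\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\title[Lower Bounds for Discrete Isaacs Equations]{Black-Box Lower Bounds for Discrete Isaacs Equations -- When Explicit Iteration is Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how often a solver for a discrete Isaacs equation with continuous controls must evaluate the Hamiltonian, given only pointwise access to it. For a monotone scheme with $N$ unknowns and CFL number $\kappa$, explicit iteration reaches a fixed accuracy with $O(N\kappa)$ evaluations. We prove that this is nearly optimal whenever $\kappa\le\sqrt N$: for every $\delta>0$, every deterministic or randomised method needs $c_\delta N\min\{\kappa,\sqrt N\}^{1-\delta}$ evaluations in the worst case, even if all other computation is free. The bound holds for nine-point schemes in the plane, with no smoothness or uniform ellipticity imposed on the coefficients. It also holds for HJB obstacle problems with a general obstacle matrix and stencils of logarithmic size. If the obstacle matrix is the identity, penalisation reduces the count for such stencils to $N$ times a polylogarithmic factor.\bigskip

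\noindent\textit{Key Words:} Isaacs Equation, HJB Obstacle Problem, Continuous Control, Value Iteration, Penalty Method, Query Complexity\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65Y20, 65N22, 68Q17, 91A15
\end{abstract}

\maketitle

\section{Introduction}

The value of a two-player zero-sum differential game solves an Isaacs equation, which reduces to a Hamilton-Jacobi-Bellman (HJB) equation if one player has no choices. Monotone finite difference schemes for these equations converge under general conditions (cf.\,\cite{BS}), but they leave a large non-linear system to be solved. We begin with an informal statement of the equations we have in mind.

\begin{prob}\label{Informal}
Given compact control sets $\mathbf U$, $\mathbf V$ and affine, possibly degenerate elliptic operators $\cL_{u,v}$\,, find $W$ such that
\[
W+\inf_{v\in\mathbf V}\sup_{u\in\mathbf U}\{\cL_{u,v}W\}=0 .
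\]
\end{prob}

This covers discounted stationary problems and single implicit time steps. The stiffness of a discretisation is measured by a CFL number $\kappa$. On a mesh of width $h$, it is of order $1/h$ for stationary first order equations, and also for second order parabolic equations with time steps proportional to $h$. Explicit iteration, known as value iteration in game theory, solves the discrete system to fixed accuracy in $O(\kappa)$ sweeps over the $N$ unknowns. With continuous controls, each sweep involves $N$ optimisations over the control sets.\bigskip

Many methods aim to remove the factor $\kappa$. They include policy iteration \cite{FL,BMZ}, multigrid \cite{AD}, fast sweeping \cite{KOQ}, and fast marching and its relatives \cite{Tsi,Set,MM}. Witte and Reisinger \cite{WR} combine penalisation with Newton's method for continuously controlled HJB equations and for the non-convex \emph{HJB obstacle problem}
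\begin{equation}\label{Obst}
\min\Big\{\max_{u\in\mathbf U}\{A_uz-b_u\},\ \tilde Az-\tilde b\Big\}=0 ,
\end{equation}
in which all matrices are diagonally dominant M-matrices. In their experiments, which have $\tilde A=I$, the number of Newton steps hardly depends on the mesh. They leave open whether the approach extends to general Isaacs equations.\bigskip

We show that no method with pointwise access to the Hamiltonian can retain this efficiency in the worst case. Every such method needs at least
\[
c_\delta\,N\min\{\kappa,\sqrt N\}^{1-\delta}
\]
local evaluations to reach accuracy $1/4$. For $\kappa\le\sqrt N$, explicit iteration is therefore optimal up to a factor $\kappa^\delta$. For example, on an $n\times n$ grid with $\kappa=n$, the optimal exponent of $n$ is exactly three, which rules out a general fast marching method for games. The same lower bound holds for \eqref{Obst} with general $\tilde A$ and stencils of logarithmic size, whereas for $\tilde A=I$ a nearly linear number of evaluations suffices. The boundary between easy and hard equations thus runs through the class studied in \cite{WR}.

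These are worst-case statements about monotone schemes. Our hard instances are degenerate, their coefficients vary from node to node, and the number of relevant controls grows with $\kappa$.\bigskip

The closest earlier results known to us are the following. Cacace, Cristiani and Falcone \cite{CCF} discuss the limits of single-pass methods. Goyal and Grand-Cl\'ement \cite{GG} show that a class of first order methods cannot improve on the number of sweeps of value iteration. A bound on sweeps does not give a super-linear bound on local evaluations, since a chain of dependencies can force many sweeps and yet be resolved by visiting each node once. In fact, the cutting-plane method of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} implies that nearly linearly many local evaluations suffice for every sparse HJB equation. Without convexity, Chen, Li and Yannakakis \cite{CLY} obtain a number of evaluations which is polynomial in $N$ and $\log\kappa$, so explicit iteration cannot be optimal for all $\kappa$.

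Our proof starts from the pointer functions of G\"o\"os, Pitassi and Watson \cite{GPW} and Ambainis et al.\ \cite{Amb} (see also \cite{ABK}). These have a unique certificate of size about $r$ which takes about $r^2$ queries to find. The new step is to let $r$ such searches share the same nodes, about $r^2$ of them, with priorities deciding which search a node serves. Because the certificates are unique, this sharing is compatible with a maximum principle. It multiplies both the cost and the stiffness by about $r$.

\subsection*{Structure of this Paper}
We first treat the easy case and then build the hard instances in three steps.\medskip

\paragraph{\it Section \ref{SecForm}} We define the discrete problems and the cost model, and we state the results.\medskip

\paragraph{\it Section \ref{SecPen}} We solve \eqref{Obst} for $\tilde A=I$ by exponential penalisation.\medskip

\paragraph{\it Section \ref{SecTables}} We construct random tables which encode a sign that is expensive to read.\medskip

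\paragraph{\it Sections \ref{SecScheme} and \ref{SecGrid}} We build a monotone scheme whose solution reveals this sign, and we fit it into a planar grid.\medskip

\paragraph{\it Section \ref{SecProof}} We choose the parameters and deduce the lower bounds.

\section{Problem Formulation}\label{SecForm}

Inequalities, minima, maxima and products of vectors are taken componentwise. We write $\one=(1,\dots,1)$ and $[n]=\{1,\dots,n\}$. For $\kappa\ge1$, let $\mathcal K_\kappa$ be the set of $N\times N$ matrices with non-positive off-diagonal entries, row sums at least $1$, and diagonal entries at most $1+\kappa$.

\begin{prob}\label{Isaacs}
Let $\mathbf U$ and $\mathbf V$ be compact, and let $A_{u,v}\in\mathcal K_\kappa$ and $b_{u,v}\in\R^N$ depend continuously on $(u,v)$, with $\|b_{u,v}\|_\infty\le1+\kappa$. Set
\[
G(z):=\min_{v\in\mathbf V}\max_{u\in\mathbf U}\{A_{u,v}\,z-b_{u,v}\},
\]
and suppose $\|G(0)\|_\infty\le1$. Find $z^*\in\R^N$ with $G(z^*)=0$.
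\end{prob}

\begin{prob}\label{Obstacle}
Solve Problem \ref{Isaacs} in the special case
\[
G(z)=\min\{F(z),\,\tilde Az-\tilde b\},\qquad F(z):=\max_{u\in\mathbf U}\{A_uz-b_u\}.
\]
\end{prob}

The \emph{stencil} of row $i$ is a given set of columns outside which row $i$ of every matrix vanishes. A \emph{grid scheme} has unknowns indexed by $[n]^d$, and the stencil of $i$ consists of the points $j$ with $\|i-j\|_\infty\le1$.

\begin{la}\label{Comp}
Problem \ref{Isaacs} has a unique solution $z^*$. If $G(z)\le0$, then $z\le z^*$, and if $G(z)\ge0$, then $z\ge z^*$. Moreover, $\|z^*\|_\infty\le1$, and the explicit iteration
\begin{equation}\label{Explicit}
z^0=0,\qquad z^{j+1}=z^j-G(z^j)/(1+\kappa)
\end{equation}
has error at most $\varepsilon$ after $\lceil(1+\kappa)\log(1/\varepsilon)\rceil$ steps.
\end{la}
\begin{proof}
For $A\in\mathcal K_\kappa$\,, the matrix $I-A/(1+\kappa)$ is non-negative with row sums at most $\kappa/(1+\kappa)$. Hence the iteration map is an order-preserving contraction with this factor. Started from a point with $G(z)\le0$, its iterates increase to $z^*$, and the reverse case is symmetric. Finally, $G(z+s\one)\ge G(z)+s\one$ for $s\ge0$, so $G(-\one)\le0\le G(\one)$.
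\end{proof}

Existence, uniqueness and comparison do not use the bounds on $b_{u,v}$ and $G(0)$.

\begin{definition}\label{Model}
An \emph{evaluation} at $(i,z)\in[N]\times\R^N$ returns $G_i(z)$ and a generalised gradient of $G_i$ at $z$. In Problem \ref{Obstacle}, $\tilde A$ and $\tilde b$ are known, and an evaluation returns this information for $F_i$\,. A \emph{method} knows $\kappa$ and the stencils, chooses evaluations adaptively, and may use randomness and unlimited computation. It has \emph{accuracy} $\varepsilon$ if, on every instance and for every choice of generalised gradients, its output satisfies $\|z-z^*\|_\infty\le\varepsilon$ with probability at least $2/3$. Its \emph{cost} is the worst-case expected number of evaluations.
\end{definition}

One step of \eqref{Explicit}, one policy update, or one Newton step of \cite{WR} takes $N$ evaluations. Linear solves are free. Our lower bounds hold even if an evaluation returns the whole germ of the function at $z$.

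\begin{theorem}\label{MainGrid}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all $d\ge2$, $n\ge1$ and $\kappa\ge1$. Every method of accuracy $1/4$ for Problem \ref{Isaacs} on grid schemes with $N=n^d$ unknowns has cost at least
\[
c_\delta\,N\min\{\kappa,\,n^{\lfloor d/2\rfloor}\}^{1-\delta}.
\]
\end{theorem}

\begin{theorem}\label{MainObst}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $N\ge1$ and $\kappa\ge1$, every method of accuracy $1/4$ for Problem \ref{Obstacle} has cost at least
\[
c_\delta\,N\min\{\kappa,\sqrt N\}^{1-\delta}.
\]
This holds already for stencils of size at most $1+\log_2N$ and matrices $\tilde A$ with at most two non-zero entries per row.
\end{theorem}

By Lemma \ref{Comp}, both bounds are sharp up to the factor $\kappa^\delta$ whenever the minimum equals $\kappa$. For grid schemes, this includes $\kappa=n$ in all dimensions $d\ge2$, and $\kappa=n^2$ for $d\ge4$.

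\begin{theorem}\label{MainEasy}
If $\tilde A=I$ and all stencils have size at most $S$, then Problem \ref{Obstacle} has a method of accuracy $\varepsilon\in(0,1/2)$ and cost $O\big(SN\log^3(N\kappa/\varepsilon)\big)$.
\end{theorem}

Theorem \ref{MainEasy} counts evaluations only and makes no claim about running time.

\section{Penalising the Obstacle}\label{SecPen}

We use the following result \cite[Theorem 1.2]{DJLPY}. Let $f_1,\dots,f_N$ be convex $\Lambda$-Lipschitz functions, where $f_i$ depends on $d_i$ coordinates, and put $m=\sum_id_i$\,. Given a point within Euclidean distance $R$ of a minimiser of $\sum_if_i$\,, one can minimise this sum to within $\eta\Lambda R$ using $O(m\log(m/\eta))$ first order queries to individual $f_i$\,.

\begin{la}\label{Convex}
Let $F(z)=\max_u\{A_uz-b_u\}$ with $A_u\in\mathcal K_\kappa$ and stencils of size at most $S$. If the zero $\bar z$ of $F$ satisfies $\|\bar z\|_\infty\le R$, where $R\ge1$, then it can be found to accuracy $\varepsilon<1/2$ with $O(SN\log(N\kappa R/\varepsilon))$ evaluations.
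\end{la}
\begin{proof}
Take $f_i(z)=2NF_i(z)^+-z_i$\,. For any $z$, put $s=\max_iF_i(z)^+$. Then $z-s\one\le\bar z$ by comparison, and so
\[
\sum_i\big(f_i(z)-f_i(\bar z)\big)\ge Ns+\sum_i(\bar z_i-z_i+s)\ge\|z-\bar z\|_\infty .
\]
The quoted result now applies.
\end{proof}

To handle the obstacle, we use an exponential penalty, as in entropy-regularised stopping (cf.\,\cite{Dong}), and linearise only the penalty term.

\begin{proof}[Proof of Theorem \ref{MainEasy}]
Put $M=3(1+\kappa)$, so that $0\le F(z^*)\le M\one$. Let $J\ge0$ be minimal such that $\cL:=\log(2^JM)\ge1$ satisfies $2^{1-J}\cL\le\varepsilon$. Then $J,\cL=O(\log(\kappa/\varepsilon))$. For $\tau\in[2^{-J},1]$, consider
\[
F(z_\tau)=M\exp\big((\tilde b-z_\tau)/\tau\big).
\]
The vector $z^*$ is a subsolution, since $F_i(z^*)=0$ unless $z_i^*=\tilde b_i$\,. The vector $z^*+\tau\cL\one$ is a supersolution, since there the left-hand side is at least $\tau\cL$ and the right-hand side is at most $Me^{-\cL}\le\tau$. Explicit iteration with a small step therefore gives a solution with
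\begin{equation}\label{PenErr}
0\le z_\tau-z^*\le\tau\cL\one .
\end{equation}

Given $y$, put $\omega=M\exp((\tilde b-y)/\tau)$ and let $z$ solve the HJB equation
\begin{equation}\label{Newton}
F(z)+\omega\,(z-y)/\tau-\omega=0 .
\end{equation}
Write $g=(z_\tau-y)/\tau$ and $\psi(t)=e^{-t}-1+t\ge0$. At $z_\tau$\,, the left-hand side of \eqref{Newton} equals $\omega\,\psi(g)$. By comparison,
\[
0\le z_\tau-z\le\tau\max_i\psi(g_i)\,\one .
\]
We replace $y$ by an approximation of $z$ with error at most $\tau/10$. We have $\psi(-1)<0.72$ and $\psi(t)\le t-0.63$ for $t\ge1$. Hence, if all $g_i$ lie in $[-1,t]$ with $t\ge1$, they lie in $[-1,\max\{1,t-1/2\}]$ after the step.

Start with $\tau=1$ and $y=-\one$, so that $0\le g\le7\cL\one$. After $\lceil14\cL\rceil$ steps, $\|y-z_\tau\|_\infty\le\tau$. If $\tau=2^{-J}$, we stop, and $\|y-z^*\|_\infty\le\varepsilon$ by \eqref{PenErr}. Otherwise, we subtract $2\tau\cL\one$ from $y$ and halve $\tau$, which restores $0\le g\le7\cL\one$ by \eqref{PenErr}. In total, \eqref{Newton} is solved $O((J+1)\cL)$ times. Throughout, $\omega\le Me^{7\cL}\one$ and $\|z\|_\infty=O(\cL)$. By Lemma \ref{Convex}, each solve takes $O(SN\log(N\kappa/\varepsilon))$ evaluations.
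\end{proof}

\section{Constructing Hard Tables}\label{SecTables}

A \emph{table} is a finite array over a finite alphabet. A \emph{reader} is a deterministic procedure which inspects entries adaptively. We identify the signs $\pm$ with $\pm1$.

\begin{definition}
A pair $(\mu_+,\mu_-)$ of distributions on tables is \emph{$D$-hard} if, for every reader $T$ and each sign $\sigma$, the expected number of entries inspected under $\mu_\sigma$ is at least $D\cdot\TV(T)$. Here, $\TV(T)$ is the total variation distance between the laws of the transcript of $T$ under $\mu_+$ and $\mu_-$\,.
\end{definition}

Suppose the tables of a pair $\mu$ have entries $\pm1$. The \emph{composition} of $\mu$ with a pair $\mu'$ replaces each entry $\sigma$ by an independent table drawn from $\mu'_\sigma$\,. The notion of hardness and the next lemma follow \cite{BBGM} (see also \cite{GLSS}). We give a proof in Appendix \ref{AppComp}.

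\begin{la}\label{Compose}
The composition of a $D$-hard pair with a $D'$-hard pair is $DD'$-hard.
\end{la}

Fix a large integer $r$ and a prime $q\in[4r,8r]$. A \emph{sheet} is a table with $r$ columns, $2r$ rows and entries in $\mathbb F_q\cup\{\bot\}$. A \emph{witness} is a partially filled sheet given by a column $j\in[r]$ and a polynomial $P$ over $\mathbb F_q$ of degree less than $2r$, with
\[
P(0)\in\{\pm1\},\qquad P(-1),\dots,P(-r)\in[2r].
\]
It has the entries $P(1),\dots,P(2r)$ in column $j$, and the single entry $\bot$ in row $P(-j')$ of every other column $j'$. Its \emph{sign} is $P(0)$.

\emph{Two distinct witnesses disagree at a position filled by both.} Indeed, if their columns coincide, they fill that column differently. Otherwise, one of them places $\bot$ in the full column of the other.

A \emph{random sheet of sign $\sigma$} is drawn as follows. Choose $j\in[r]$ and $\rho_1,\dots,\rho_r\in[2r]$ independently and uniformly. Choose $P$ uniformly subject to $P(0)=\sigma$ and $P(-j')=\rho_{j'}$ for all $j'\in[r]$. Write down the witness $(j,P)$, and fill all other positions with independent uniform elements of $\mathbb F_q$\,. The polynomial hides the pointers $\rho_{j'}$ by secret sharing (cf.\,\cite{Sha,FY}).

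\begin{la}\label{Sheet}
The random sheets of signs $+$ and $-$ form an $r^2/4$-hard pair.
\end{la}
\begin{proof}
We may assume that no entry is inspected twice. Say that a column $j'$ is \emph{opened} by the first inspection in it which is either in row $\rho_{j'}$ or the $r$-th in that column. Stop the reader when it opens column $j$, before it sees the answer.

Given $j$, $\rho$ and $\sigma$, any $r-1$ entries of column $j$ are independent and uniform, because $P$ has $2r$ coefficients and is subject to $r+1$ interpolation conditions. The stopped run therefore has the same law as on a \emph{reference sheet}, in which every column $j'$, including $j$, has $\bot$ in row $\rho_{j'}$ and independent uniform entries elsewhere. The reference sheet is independent of $j$, and its law does not depend on $\sigma$. Hence $\TV(T)\le\pi$, where $\pi$ is the probability of being stopped.

Let $J_0$ be the number of columns opened in the full run on the reference sheet. Let $J$ and $Q$ be the numbers of opened columns and of inspections in the stopped run, counting the one at which it is stopped. Since $j$ is uniform and independent of the full run,
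\[
\pi=\frac{\E J_0}{r},\qquad \E J=\E\sum_{i=1}^{J_0}\Big(1-\frac{i-1}r\Big)\ge\frac{\E J_0}2 .
\]
An inspection in an unopened column $j'$ hits row $\rho_{j'}$ with conditional probability at most $1/r$, and at most $Q/r$ columns receive $r$ inspections. Thus $\E J\le2\,\E Q/r$, and so $\E Q\ge r^2\pi/4$.
\end{proof}

We now store $r$ sheets in a common set of \emph{devices}. A device holds one bit at each of its \emph{addresses}, and a certificate may use only one address of each device.

\begin{prop}\label{Gadget}
For all large $r$, there are an integer $K=O(r^2\log^2r)$, disjoint non-empty sets $\cA^+,\cA^-\subset[2r+2]^K$, and an $r^3/5$-hard pair $\mu$ of distributions on tables $t:[K]\times[2r+2]\to\{\pm1\}$ with the following properties.
\begin{enumerate}
\item[(i)] For every $t$ in the support of $\mu_\sigma$\,, some $\alpha\in\cA^\sigma$ satisfies $t(k,\alpha_k)=\sigma$ for all $k$.
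\item[(ii)] If $\alpha\in\cA^+$ and $\alpha'\in\cA^-$, then $\min_k(\alpha_k+\alpha'_k)$ is at most $2r$ and is attained only where $\alpha_k=\alpha'_k$\,.
\end{enumerate}
\end{prop}
\begin{proof}
Choose $r$ signs uniformly subject to having product $\sigma$. This pair is $r$-hard, since any $r-1$ of the signs are independent and uniform. Replacing each sign by a random sheet gives an $r^3/4$-hard pair, by Lemmas \ref{Compose} and \ref{Sheet}.

Put $\lambda=\lceil\log r\rceil$. Call a sequence of witnesses $W_1,\dots,W_r$ \emph{admissible} if no position is filled by more than $\lambda$ of them. Our random witnesses fill a given position independently, each with probability at most $2/r$. They are therefore inadmissible with probability at most $2r^22^\lambda/\lambda!\le r^{-5}$ for large $r$. We condition on admissibility. This changes $\TV(T)$ by at most $2r^{-5}$ and the expected number of distinct inspections by at most $2r^{-2}$. The latter is thus at least $r^3\TV(T)/4-3r^{-2}$. It is also at least one unless the reader inspects nothing, so the conditioned pair is $r^3/5$-hard.

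Encode the symbols in $\mathbb F_q\cup\{\bot\}$ by $O(\log r)$ bits with values $\pm1$. A device is a tuple $k=(p,i,e,c)$ of a position $p$, a bit index $i$, a sign $e$ and a copy number $c\in[\lambda]$. For $s\in[r]$, let $t(k,s)$ be $e$ times the $i$-th bit of the entry of sheet $s$ at $p$. Put $t(k,2r+1)=1$ and $t(k,2r+2)=-1$. This defines $\mu$. Each entry of $t$ is determined by one entry of one sheet, so $\mu$ is $r^3/5$-hard.

An admissible sequence whose signs have product $\sigma$ defines a vector $\alpha$ as follows. For $k=(p,i,e,c)$, set $\alpha_k=s$ if $W_s$ is the $c$-th witness to fill $p$ and $e$ times the $i$-th bit of $W_s(p)$ equals $\sigma$. If there is no such $s$, set $\alpha_k=2r+1$ for $\sigma=+$ and $\alpha_k=2r+2$ for $\sigma=-$. Let $\cA^\sigma$ be the set of these vectors. The two sets are disjoint, since the last case occurs for at least half of the devices. Property (i) holds by construction.

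For (ii), let $\alpha$ and $\alpha'$ come from sequences $W$ and $W'$. These differ, because their products of signs do. Let $s$ be the first index with $W_s\ne W'_s$\,. The two witnesses disagree in some bit $i$ at a common position $p$. Since the earlier witnesses coincide, both use the same copy number $c$ at $p$. Taking $e$ to be the $i$-th bit of $W_s(p)$, we obtain a device with $\alpha_k=\alpha'_k=s$.

Now let $k=(p,i,e,c)$ be any device. If $\alpha_k=s'<s$, then $W'_{s'}=W_{s'}$ is also the $c$-th witness of $W'$ to fill $p$. The sign condition fails for $W'$, so $\alpha'_k=2r+2$. Similarly, $\alpha'_k<s$ implies $\alpha_k=2r+1$. In both cases, $\alpha_k+\alpha'_k>2s$. In the remaining case, $\alpha_k,\alpha'_k\ge s$, and the sum equals $2s$ only if both equal $s$.
\end{proof}

Let $\mu^L$ be the $L$-fold composition of $\mu$ with itself. Its tables have entries $t(k_1,s_1,\dots,k_L,s_L)$. We consider words $w$ over $[K]$ of length $|w|\le L$ and call those of length $L$ \emph{leaves}. A \emph{$\sigma$-tree} assigns a vector $\alpha^w\in\cA^\sigma$ to every word with $|w|<L$. It gives the leaf $k_1\dots k_L$ the addresses $s_\ell=\alpha^{k_1\dots k_{\ell-1}}_{k_\ell}$\,, $\ell\in[L]$. It \emph{fits} $t$ if $t(k_1,s_1,\dots,k_L,s_L)=\sigma$ for every leaf. Induction on $L$ gives the following.

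\begin{cor}\label{Deep}
The pair $\mu^L$ is $(r^3/5)^L$-hard, and every table in the support of $\mu^L_\sigma$ is fitted by a $\sigma$-tree.
\end{cor}

\section{Encoding the Tables in a Monotone Scheme}\label{SecScheme}

Put $\nu=\lceil\sqrt{K+1}\rceil$, and let $\theta=2^{-\beta}$ be the largest power of two with $1/\theta\ge\max\{200r,\nu\}$. Then
\begin{equation}\label{Theta}
1/\theta=O(r\log r).
\end{equation}
In the rest of this section and in Section \ref{SecGrid}, constants may depend on $r$ but not on $L$.

We build a network from \emph{gates}. A gate adds a constant to one input, or takes the minimum, the maximum or a fixed convex combination of two inputs. Every acyclic network of gates preserves order, commutes with the addition of constants, and is non-expansive in the maximum norm.

For $\alpha\in\cA^\sigma$, define the \emph{heights} $h(\alpha)=2\sigma(r\one-\alpha)$, so that $\|h(\alpha)\|_\infty\le3r$. Let $\chi_1(s),\dots,\chi_\beta(s)\in\{\pm1\}$ be the binary digits of an address $s$. The next lemma recovers addresses from heights, in a one-sided sense.

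\begin{la}\label{Formula}
There are functions $\Phi,\Phi^\pm_{k,j}:\R^K\to\R$, for $k\in[K]$ and $j\in[\beta]$, computed by acyclic networks of gates, such that every $\alpha\in\cA^\sigma$ satisfies
\[
\sigma\,\Phi(h(\alpha))\ge0,\qquad
\sigma\big(\Phi^\pm_{k,j}(h(\alpha))-h_k(\alpha)\mp\chi_j(\alpha_k)\big)\ge0 .
\]
Each path in these networks adds a single constant, of modulus at most $7r$.
\end{la}
\begin{proof}
Let $f(\alpha)$ be either $0$ or $h_k(\alpha)\pm\chi_j(\alpha_k)$. For $\alpha\in\cA^+$ and $\alpha'\in\cA^-$, we have $h(\alpha)-h(\alpha')=4r\one-2(\alpha+\alpha')$. By Proposition \ref{Gadget}(ii), the largest entry of this vector is non-negative, and it exceeds the $k$-th entry by at least $2$ if $\alpha_k\ne\alpha'_k$\,. Hence
\begin{equation}\label{Compat}
f(\alpha)-f(\alpha')\le\max_l\{h_l(\alpha)-h_l(\alpha')\}.
\end{equation}
We use the standard max-min extension (cf.\,\cite{Kol})
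\[
y\mapsto\max_{\alpha\in\cA^+}\min_{l\in[K]}\{y_l-h_l(\alpha)+f(\alpha)\}.
\]
At $h(\alpha)$ with $\alpha\in\cA^+$, it is at least $f(\alpha)$. At $h(\alpha')$ with $\alpha'\in\cA^-$, it is at most $f(\alpha')$ by \eqref{Compat}.
\end{proof}

\subsection{The Network}
Every leaf $w$ carries a variable $y_w$\,. To a word $w$ of length $\ell-1<L$, we attach gates which compute, from $\mathbf y=(y_{wk})_{k\in[K]}$\,,
\begin{equation}\label{Signals}
y_w=\theta^\ell\,\Phi(\theta^{-\ell}\mathbf y),\qquad
x^\pm_{wk,j}=\theta^\ell\,\Phi^\pm_{k,j}(\theta^{-\ell}\mathbf y).
\end{equation}
The rescaling only multiplies the added constants by $\theta^\ell$. The \emph{address signals} $x^\pm_{wk,j}$ have \emph{level} $\ell$ and are sent to all leaves with prefix $wk$.

A leaf $w$ thus receives $m=\beta L$ pairs of address signals. We denote them by $x_i^\pm$, where $i=(\ell-1)\beta+j$. Its \emph{local circuit} computes
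\begin{equation}\label{Clip}
\xi_i^\pm=\min\big\{\max\{x_i^\pm,\,y_w-c_i\},\,y_w+c_i\big\},
\end{equation}
with constants $0<c_i\le\theta^\ell/2$ specified below. A sequence of addresses $s_1,\dots,s_L$ has a digit string $\chi\in\{\pm1\}^m$. We write $t_w(\chi)$ for the corresponding table entry at the leaf $w$, and put $t_w(\chi)=1$ for all other strings. The table enters the network only through the following functions.

\begin{la}\label{Leaf}
Put $c=\theta^{L+1}$ and $a=c/(5m)$. There are constants $c_i$ and order-preserving functions $\Theta_w:\R^{2m}\to\R$, commuting with the addition of constants, such that
\begin{enumerate}
\item[(i)] $\Theta_w(\xi)=a\,t_w(\chi)$ if $\xi_i^\pm=\pm c_i\chi_i$ for all $i$;
\item[(ii)] the germ of $\Theta_w$ at any $\xi$ depends on at most one table entry, whose index is determined by $w$ and $\xi$.
\end{enumerate}
We may require either that \textup{(A)} $\Theta_w$ is concave, or that \textup{(B)} $\Theta_w$ is a piecewise affine function of the two averages $\bar\xi^\pm=\frac1m\sum_i\xi_i^\pm$.
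\end{la}
\begin{proof}
For (A), take $c_i=c$. Let $\Delta$ be the probability simplex in $\R^{2m}$, put $p_\chi=(\one-\chi,\one+\chi)/(2m)\in\Delta$ and $\varphi_\xi(p)=p\cdot\xi+mc\|p\|_2^2$\,, and define
\[
\Theta_w(\xi)=\min\Big\{\min_{p\in\Delta}\varphi_\xi(p)+a,\ \min_\chi\{\varphi_\xi(p_\chi)+a\,t_w(\chi)\}\Big\}.
\]
If $p^*$ minimises $\varphi_\xi$ on $\Delta$, then $\varphi_\xi(p)\ge\varphi_\xi(p^*)+mc\|p-p^*\|_2^2$ on $\Delta$. Hence the term with index $\chi$ is inactive near $\xi$ unless
\[
\|p_\chi-p^*\|_2^2\le\frac{2a}{mc}=\frac2{5m^2}.
\]
Distinct points $p_\chi$ have squared distance at least $2/m^2$, so this holds for at most one $\chi$. This proves (ii). At $\xi=c(\chi,-\chi)$, we have $\nabla\varphi_\xi(p_\chi)=c\one$ and $\varphi_\xi(p_\chi)=0$. Thus $p^*=p_\chi$\,, and (i) follows.

For (B), take $c_i=2^{-i}\theta$. The numbers $\gamma_\chi=\frac1m\sum_ic_i\chi_i$ are at least $2c/m=10a$ apart. Define
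\[
\Theta_w(\xi)=\frac{\bar\xi^++\bar\xi^-}2+\sum_\chi t_w(\chi)\Big(a-\Big|\frac{\bar\xi^+-\bar\xi^-}2-\gamma_\chi\Big|\Big)^+ .
\]
The summands have disjoint closed supports, which gives (i) and (ii). The partial derivatives with respect to $\bar\xi^\pm$ are non-negative and sum to one.
\end{proof}

We close the loop by feeding $\Theta_w(\xi)$ back into $y_w$\,. In version (B), the averages are computed by $O(L)$ further gates of the local circuit, so every node has at most two inputs. In both versions, the network has $O(LK^L)$ nodes, and it is acyclic once the leaf variables are regarded as given.

We allow copy gates, which add zero, to be inserted into connections, subject to the following condition with a constant $C_1$\,.
\begin{itemize}
\item[(D)] Every path from a leaf variable to the point where an address signal of level $\ell$ enters a local circuit has at most $C_1L\theta^{\ell-L}$ gates. Every path within a local circuit has at most $C_1L^2$ gates.
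\end{itemize}
Here, paths do not pass through leaf variables. Without copy gates, (D) holds because all paths have $O(L)$ gates.

\subsection{The Equations}
Introduce one unknown $z_i$ for every gate and every leaf variable. Let $T_i(z)$ be the function that node $i$ applies to its inputs, with $T_w=\Theta_w$ at a leaf variable. For a maximum gate, set
\[
G_i(z)=z_i+\kappa\,(z_i-T_i(z)).
\]
For every other node, set
\[
G_i(z)=\min\Big\{\max\big\{z_i+\kappa\,(z_i-T_i(z)),\ z_i-1\big\},\ z_i+1\Big\}.
\]
Then $\|G(0)\|_\infty\le1$. The affine functions occurring here are $z_i\pm1$ and $z_i+\kappa(z_i-p\cdot z-\gamma)$, where $p$ is a probability vector and $|\gamma|\le1$. They satisfy the bounds in Problem \ref{Isaacs}.

In version (A), a maximum gate gives a minimum of two affine functions, and every other $T_i$ is a minimum of a compact family of affine functions. We therefore have an instance of Problem \ref{Obstacle}. Its stencils have size at most $2m+1$, the matrix $\tilde A$ has at most two non-zero entries per row, and $\tilde A$ and $\tilde b$ do not depend on the table. In version (B), each $G_i$ is piecewise affine and hence a min-max of its affine pieces (cf.\,\cite{Ovc}), so we have an instance of Problem \ref{Isaacs}.

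\begin{prop}\label{Sign}
Assume \textup{(D)}. There is a constant $C_2$ such that, if $\kappa\ge C_2L^3\theta^{-L}$ and the table is fitted by a $\sigma$-tree, then $\sigma z^*_w>1/4$ at every leaf $w$.
\end{prop}
\begin{proof}
We construct a vector $z$ with $\sigma G(z)\le0$. Define
\[
Y_\emptyset=\sigma/2,\qquad Y_{wk}=Y_w+\theta^{|w|+1}h_k(\alpha^w).
\]
If $w'$ has a prefix $w$ of length $\ell$, then
\begin{equation}\label{Drift}
|Y_{w'}-Y_w|\le\frac{3r\theta^{\ell+1}}{1-\theta}\le\frac{\theta^\ell}{40}.
\end{equation}
Give each leaf variable $y_w$ the value $Y_w$\,, and first evaluate the gates in \eqref{Signals} exactly. By Lemma \ref{Formula} and induction from the leaves to the root, we have $\sigma(y_w-Y_w)\ge0$ for all words, and consequently
\begin{equation}\label{Ideal}
\sigma\big(x^\pm_{wk,j}-Y_{wk}\mp\theta^\ell\chi_j(\alpha^w_k)\big)\ge0,\qquad\ell=|w|+1 .
\end{equation}

Now define $z$ by $z_w=Y_w$ at the leaves and $z_i=\frac\kappa{1+\kappa}T_i(z)$ at the gates, taken in topological order. The moduli of the constants added along any path sum to at most $1/20$, so all values lie in $[-1,1]$. It follows that $G_i(z)=0$ at every gate, and that each gate contributes an error of at most $1/\kappa$ relative to exact evaluation. Recall that $a=\theta^{L+1}/(5\beta L)$. By (D), we can choose $C_2$ so that address signals of level $\ell$ arrive with error at most $\theta^\ell/4$, each local circuit adds an error of at most $a/2$, and $\kappa a\ge2$.

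Fix a leaf $w$, and let $\chi$ be the digit string of the addresses which the tree gives it. Let $\xi$ be the exact result of \eqref{Clip} for the signals that actually arrive. We claim that
\begin{equation}\label{Restored}
\sigma\big(\xi_i^\pm-Y_w\mp c_i\chi_i\big)\ge0 .
\end{equation}
If $\pm\chi_i=-\sigma$, this holds because $|\xi_i^\pm-Y_w|\le c_i$\,. If $\pm\chi_i=\sigma$, then \eqref{Drift}, \eqref{Ideal} and the error bound give
\[
\sigma(x_i^\pm-Y_w)\ge\theta^\ell\Big(1-\frac1{40}-\frac14\Big)\ge c_i\,,
\]
so \eqref{Restored} holds with equality. The truncation \eqref{Clip} has thus removed the errors accumulated on long connections.

By \eqref{Restored}, Lemma \ref{Leaf} and $t_w(\chi)=\sigma$, we have $\sigma(\Theta_w(\xi)-Y_w)\ge a$. Allowing for the error of the local circuit, we get $\sigma\kappa(T_w(z)-z_w)\ge\kappa a/2\ge1$. Hence $G_w(z)=Y_w-\sigma$, and $\sigma G_w(z)\le0$. Lemma \ref{Comp} and \eqref{Drift} now give $\sigma z_w^*\ge\sigma Y_w\ge1/2-1/40$.
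\end{proof}

\section{Embedding the Scheme in a Grid}\label{SecGrid}

Condition (D) permits long connections exactly where the signals are large. This allows a standard recursive layout (cf.\,\cite{Lei}).

\begin{la}\label{Layout}
After inserting copy gates, version \textup{(B)} of the network can be placed in a square of side $O(L\theta^{-L})$ in $\mathbb Z^2$, so that every node reads only from its eight neighbours and \textup{(D)} holds.
\end{la}
\begin{proof}
We first draw connections along grid lines. They may branch, and different signals may cross at right angles. By giving each node and each connection its own rows and columns, a network with $g$ nodes and terminals, each having at most two inputs, can be drawn in a square of side $O(g)$. Its connections have length $O(g)$, and its terminals lie on the upper side.

Let $|w|=\ell$. The part of the network belonging to words with prefix $w$ has $O(L)$ terminals, namely the output $y_w$ and the incoming address signals. We draw it in a square of side $n_\ell$\,, with the terminals on the upper side. For a leaf, the preceding observation gives $n_L=O(L)$, and paths in the local circuit have length $O(L^2)$.

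For $\ell<L$, arrange the $K$ squares of the words $wk$ in a $\nu\times\nu$ array, together with one square for the $O(1)$ gates in \eqref{Signals}. Leave a corridor of width $O(L)$ above each row of the array and another on its left. Each of the $O(L)$ signals to be routed receives its own track in each corridor. Join each terminal to its track by a vertical segment, and use the upper ends of the vertical tracks as terminals of the new square. This gives $n_\ell\le\nu n_{\ell+1}+O(L)$, and hence $n_\ell=O(L\nu^{L-\ell})$.

A path from a leaf variable through an address signal of level $\ell$ to a local circuit ascends to a word of length $\ell-1$ and descends again. Its length is
\[
O\Big(\sum_{\ell'\ge\ell-1}n_{\ell'}\Big)=O(L\nu^{L-\ell})=O(L\theta^{\ell-L}).
\]

Finally, stretch the drawing by a factor four. At a crossing, taken as the origin, reroute the horizontal connection through $(0,0),(1,1),(2,0)$ and the vertical one through $(0,-1),(1,0),(0,1)$. Different signals now occupy disjoint sets of points. Every point of a connection becomes a copy gate which reads from its predecessor.
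\end{proof}

\section{Proving the Lower Bounds}\label{SecProof}

\begin{proof}[Proof of Theorems \ref{MainGrid} and \ref{MainObst}]
By \eqref{Theta}, we can fix $r$, depending only on $\delta$, so that
\[
r^3/5\ge(2/\theta)^{3-\delta}.
\]
Let $X$ be the minimum appearing in the theorem under consideration. Enlarge $C_2$ so that, whenever $C_2L^3\theta^{-L}\le X$, version (A) has at most $X^2$ nodes, the square in Lemma \ref{Layout} has side at most $X$, and $\theta^{-L}\le X$.

Suppose first that $X\ge C_2/\theta$, and let $L\ge1$ be maximal with $C_2L^3\theta^{-L}\le X$. Then $X\le C_3(2/\theta)^L$ for a constant $C_3$\,. By Corollary \ref{Deep}, $\mu^L$ is $D$-hard with
\[
D=(r^3/5)^L\ge(X/C_3)^{3-\delta}.
\]

There is room for at least $N/(4X^2)$ disjoint copies of the network. For Theorem \ref{MainObst}, this is immediate, and the stencils have size at most $2m+1\le1+\log_2N$ because $2^m=\theta^{-L}\le\sqrt N$. For Theorem \ref{MainGrid}, put $d'=\lfloor d/2\rfloor$ and enumerate $[n]^{d'}$ along a path of nearest neighbours. The product of two such paths identifies $[n^{d'}]^2$ with $[n]^{2d'}$, and it maps neighbours to neighbours. If $d$ is odd, we obtain $n$ such planes. Each plane holds at least $\lfloor n^{d'}/X\rfloor^2\ge n^{2d'}/(4X^2)$ squares of side at most $X$. At unused nodes, we set $G_i(z)=z_i$\,.

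Give each copy an independent uniform sign $\sigma$ and a table drawn from $\mu^L_\sigma$\,. By Corollary \ref{Deep} and Proposition \ref{Sign}, a method of accuracy $1/4$ determines all signs with probability at least $2/3$. By Lemma \ref{Leaf}(ii), each evaluation can be answered by inspecting at most one entry of one table.

Fix a copy, and condition on the other tables and on the randomness of the method. The method becomes a reader $T$ of the remaining table, and it identifies the sign with probability at most $(1+\TV(T))/2$. Hence $\E\,\TV(T)\ge1/3$, and the expected number of evaluations in this copy is at least $D/3$. Summing over the copies, the cost is at least
\[
\frac N{4X^2}\cdot\frac D3\ge\frac{N X^{1-\delta}}{12\,C_3^{3-\delta}} .
\]

If $X<C_2/\theta$, take $G_i(z)=\min\{z_i-\sigma_i,\,z_i+1\}=z_i-\sigma_i$ with independent uniform signs $\sigma_i$\,. The same argument, with $N$ copies and $D=1$, gives cost at least $N/3$. This suffices because $X$ is bounded.
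\end{proof}

\begin{remark}
Suppose each iteration of a solver evaluates every row a bounded number of times. In the settings of the two theorems, it then needs at least a constant times $X^{1-\delta}$ iterations in the worst case. This holds for any choice of penalty term, continuation strategy or line search, provided the Hamiltonian is accessed as in Definition \ref{Model}.
\end{remark}

\section{Conclusion}

For monotone Isaacs schemes with pointwise access to the Hamiltonian and $\kappa\le\sqrt N$, the optimal worst-case number of evaluations at accuracy $1/4$ is $N\kappa^{1-o(1)}$. Explicit iteration attains this up to the factor $\kappa^{o(1)}$. The lower bound holds for nine-point schemes in the plane, and for HJB obstacle problems with a general obstacle matrix and stencils of logarithmic size. For sparse HJB equations, and for sparse obstacle problems with $\tilde A=I$, the dependence on $\kappa$ is only polylogarithmic. We have not determined the optimal number of evaluations for $\kappa>\sqrt N$. In particular, we do not know whether $N^{3/2+o(1)}$ evaluations always suffice for bounded stencils and polynomially bounded $\kappa$.

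\appendix

\section{Composing Hard Pairs}\label{AppComp}

\begin{proof}[Proof of Lemma \ref{Compose}]
For a partially filled inner table $\rho$, let $\pi_\sigma(\rho)$ be the $\mu'_\sigma$-probability of agreeing with $\rho$, and put $\pi=\min\{\pi_+,\pi_-\}$. Given the next inspected position, write $\rho e$ for the extension of $\rho$ by the answer $e$. Then $\sum_e\pi(\rho e)\le\pi(\rho)$.

We simulate an inner table as follows. As long as its sign has not been looked up, answer $e$ with probability $\pi(\rho e)/\pi(\rho)$. With the remaining probability, look up the sign $\sigma$ in the outer table. For this and all later inspections, answer $e$ with probability proportional to $\pi_\sigma(\rho e)-\pi(\rho e)$. By induction, the answers $\rho$ occur without a look-up with probability $\pi(\rho)$, and with a look-up with probability $\pi_\sigma(\rho)-\pi(\rho)$. The simulation is therefore exact. Summing over the final transcripts of a reader $T'$ shows that it causes a look-up with probability $\TV(T')$.

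Let $T$ be a reader of the composed table, and simulate all inner tables independently. Consider one inner table. Condition on the outer table, replace the other simulations by actual random tables, which does not change the law of their answers, and condition on those as well. Then $T$ becomes a reader of this inner table. Its expected number of inspections there is at least $D'$ times the probability of a look-up. Summing over the inner tables, the expected number of inspections by $T$ is at least $D'$ times the expected number of look-ups.

For each fixed value of its randomness, the simulation is a reader of the outer table, and its transcript determines that of $T$. By $D$-hardness and the convexity of total variation, the expected number of look-ups is at least $D\cdot\TV(T)$ under either sign.
\end{proof}

\end{document}
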